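\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{eg}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BOX}{\hfill\rule{2.2mm}{2.2mm}\medskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A constant rank theorem for Lipschitz mappings and its application to constraint qualifications and bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Constraint qualifications of constant rank type rest on the classical rank theorem, and so their nonsmooth versions keep the equality constraints smooth. We prove a constant rank theorem for Lipschitz mappings. We define the strict rank of such a mapping at a point, a bi-Lipschitz invariant which is the usual rank in the smooth case. If the rank of the Jacobian does not exceed this number almost everywhere nearby, then all nearby level sets obey one error bound and are locally connected, dependent gradients imply functional dependence, and the image has finite measure of the expected dimension. The hypothesis holds whenever Clarke's generalized Jacobian has constant rank. No fixed nonsingular minor is required. We deduce error bounds and M-stationarity under RCRCQ and RCPLD for equality, inequality and complementarity systems in which every function is merely Lipschitz continuous. We also obtain an exact penalty for bilevel programs with nonisolated lower level solutions.

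\section{Introduction}

Constant rank conditions are the standard way to obtain multipliers and error bounds when the gradients of the constraints are dependent. Janin \cite{Janin} introduced the constant rank constraint qualification, and Minchenko and Stakhovski \cite{MS} its relaxed form (RCRCQ). Qi and Wei \cite{QW} restricted attention to positive dependence. This led to the relaxed constant positive linear dependence condition (RCPLD) of Andreani, Haeser, Schuverdt and Silva \cite{AHSS}, whose error bound was studied further in \cite{GZL}. Behind these conditions lie two consequences of the rank theorem. If a $C^1$ mapping $\Phi:\R^d\to\R^m$ has constant rank near $x^*$, then
\begin{equation}\label{ueb}
d\big(z,\Phi^{-1}(\Phi(y))\big)\le\kappa\|\Phi(z)-\Phi(y)\|\qquad\mbox{for all $y,z$ near $x^*$},
\end{equation}
and a function whose gradient stays in the row space of $\nabla\Phi$ is locally a function of $\Phi$.

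Motivated by bilevel programs, Xu and Ye \cite{XY} extended RCPLD and RCRCQ to the system
\begin{equation}\label{sys}
g(x)\le0,\qquad h(x)=0,\qquad (G_i(x),H_i(x))\in\Omega,\quad i=1,\dots,p,
\end{equation}
where $\Omega:=\{(a,b)\in\R^2:0\le a\perp b\ge0\}$, together with an abstract constraint. They allow $g$ to be Lipschitz continuous. But $h$, $G$ and $H$, which carry the constant rank assumption in RCPLD, must be smooth, both there and in the sequel \cite{XY2}. The basic question of a nonsmooth theory is thus left open: what does constant rank mean for a system of Lipschitz equations, and does it imply (\ref{ueb})?

For maximal rank there are the inverse function theorems of Clarke \cite{C76} and Kummer \cite{Kummer} and the open mapping theorem of Pourciau \cite{Pourciau}; see also \cite{Kondo}. For deficient rank, Auslender \cite{Aus} and Butler, Timourian and Viger \cite{BTV} straighten the mapping by Lipschitz changes of variables. To our knowledge, results of this kind rely on one fixed minor that is nonsingular throughout the generalized Jacobian. For smooth mappings such a minor always exists. For convex sets of matrices it need not, as Izmailov \cite{Izm} showed; see Example \ref{nominor}. The implicit function theorems in \cite{AS,HZ} apply to general Lipschitz mappings, but describe them on sets of positive measure and not on neighborhoods. An upper bound on the rank alone gives very little, since Kaufman \cite{Kaufman} mapped a cube onto a square by a $C^1$ mapping of rank at most one.

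The classical proof completes $\Phi$ to an injective mapping $(\Phi,\pi)$ by $d-r$ further coordinates. We dispense with the coordinates and keep only the antisymmetry of $\pi(x)-\pi(z)$.

\begin{defn}[Strict rank and constant rank]\label{main}
Let $\Phi:\R^d\to\R^m$ be Lipschitz continuous near $x^*$. A complement of dimension $k$ for $\Phi$ at $x^*$ is a continuous mapping $\Psi:U\times U\to\R^k$, where $U$ is an open ball centered at $x^*$, such that for some $\kappa>0$ and all $x,z\in U$,
\begin{equation}\label{compl}
\Psi(z,x)=-\Psi(x,z),\qquad \Psi(x,z)=0\ \Longrightarrow\ \|x-z\|\le\kappa\|\Phi(x)-\Phi(z)\|.
\end{equation}
The strict rank is $\sr\Phi(x^*):=d-k$, where $k$ is the least dimension of a complement. We say that $\Phi$ has constant rank $r$ at $x^*$ if $\sr\Phi(x^*)=r$ and $\rank\nabla\Phi(x)\le r$ for almost all $x$ near $x^*$.
\end{defn}

\begin{remark}\rm
Here $\R^0=\{0\}$. Since $x-z$ is always a complement, $0\le\sr\Phi(x^*)\le d$. The case $k=0$ is Kummer's injectivity condition. In general the least $k$ is a local Krasnoselskii genus of the set of pairs of points that $\Phi$ nearly identifies. Every mapping that becomes linear after bi-Lipschitz changes of variables has constant rank (Remark \ref{inv}). So Definition \ref{main} covers the hypotheses of every rank theorem that produces such a normal form.
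\end{remark}

Our main result, Theorem \ref{rank}, shows that constant rank implies both (\ref{ueb}) and functional dependence. It also shows that the level sets are locally connected at a linear rate and that the image has finite $r$-dimensional measure. No normal form is used or claimed. The equations $\Phi(x)=\Phi(y)$, $\Psi(x,z)=0$ are overdetermined when $r<m$, and the proof shows how to solve them by degree theory nevertheless.

The hypothesis can be checked from first order data. If all matrices in Clarke's generalized Jacobian at $x^*$ have rank $r$, then (\ref{ueb}) holds if and only if $\nabla\Phi$ has rank $r$ almost everywhere near $x^*$ (Theorem \ref{clarke}). This allows every function in (\ref{sys}) to be nonsmooth. It also matters for bilevel programs with smooth data, because the lower level KKT system is then a nonsmooth equation, and its rank is deficient when solutions are not isolated.

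Section 2 collects the tools. Section 3 proves the constant rank theorem, and Section 4 gives sufficient conditions for its hypothesis. Section 5 treats system (\ref{sys}) and Section 6 treats bilevel programs.

Vector norms are Euclidean. We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $A_S$ for the rows of $A$ indexed by $S$. For $A\in\R^{m\times d}$, the numbers $\sigma_1(A)\ge\dots\ge\sigma_d(A)$ are the square roots of the eigenvalues of $A^TA$, and $\sigma_{d+1}(A):=0$. We write $\B_\delta(x)$ for an open ball, $d(x,C)$ or $d_C(x)$ for the distance to $C$, and ${\cal H}^r$ for Hausdorff measure.

\section{Background and preliminaries}

Let $\Phi$ be Lipschitz continuous near $x^*$. Its generalized Jacobian $\partial^c\Phi(x^*)$ is the convex hull of all limits of $\nabla\Phi(x)$ as $x\to x^*$ through points of differentiability. It is compact, and $\partial^c\Phi$ is upper semicontinuous. By the mean value theorem \cite[Propositions 2.6.2 and 2.6.5]{C83}, the set $K=\partial^c\Phi(x^*)$ has the following property: for each $\eps>0$ and all $x,z$ close enough to $x^*$,
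\begin{equation}\label{mv}
\Phi(x)-\Phi(z)=A(x-z)\quad\mbox{for some matrix $A$ with }d(A,K)<\eps.
\end{equation}
Property (\ref{mv}) passes from $\Phi$ and $K$ to $\Phi_S$ and $\{A_S:A\in K\}$.

We denote the limiting subdifferential by $\partial$ and the limiting normal cone by ${\cal N}$. The sum and chain rules \cite[Theorems 2.33 and 3.41]{Mord}, \cite[Theorem 2.6.6]{C83} give the next statement.

\begin{proposition}\label{fermat}
Let $f$, $\theta$ and $\Phi$ be locally Lipschitz continuous, and let $x$ be a local minimizer of $f+\theta\circ\Phi$ on a closed set $X$. Then $0\in\partial f(x)+\partial\langle\lambda,\Phi\rangle(x)+{\cal N}_X(x)$ for some $\lambda\in\partial\theta(\Phi(x))$. Moreover $\partial\langle\lambda,\Phi\rangle(x)\subseteq\{A^T\lambda:A\in\partial^c\Phi(x)\}$.
\end{proposition}

We use the Brouwer degree $\deg(F,O,a)$ with its existence, excision and homotopy properties, and the following classical facts. A continuum is a nonempty compact connected set.

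\begin{proposition}\label{tools}
\begin{itemize}
\item[\rm(i)] {\rm(Borsuk; see \cite[\S4]{Deim})} A continuous odd mapping from a closed ball centered at $0\in\R^d$ to $\R^d$, with no zero on the boundary, has odd degree. A continuous odd mapping from the boundary sphere to $\R^k$ with $k<d$ has a zero.
\item[\rm(ii)] {\rm(Area formula; see \cite[\S3.3]{EG})} If a Lipschitz mapping from a compact convex body in $\R^n$ to $\R^n$ has a singular Jacobian almost everywhere, then its image has Lebesgue measure zero.
\item[\rm(iii)] A sequence of continua in a compact set has a subsequence converging to a continuum in the Hausdorff metric.
\end{itemize}
\end{proposition}

\section{Constant rank as a sufficient condition for error bounds and functional dependence}

We first compare the strict rank with the usual one.

\begin{proposition}\label{basic}
Let $\Psi:U\times U\to\R^k$ be a complement for $\Phi$. Then $\rank\nabla\Phi(y)\ge d-k$ at every point of differentiability $y\in U$. The function $\sr\Phi$ is lower semicontinuous, and it equals $\rank\nabla\Phi$ at points of strict differentiability.
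\end{proposition}
{\bf Proof.} For $v\in\ker\nabla\Phi(y)$ we have $\Phi(y+v)-\Phi(y-v)=o(\|v\|)$. By (\ref{compl}), the odd mapping $v\mapsto\Psi(y+v,y-v)$ has no zero on a small sphere in this kernel. Hence the kernel has dimension at most $k$. A complement at $x^*$ restricts to a complement at each nearby point, which gives lower semicontinuity. If $\Phi$ is strictly differentiable at $y$, the orthogonal projection of $x-z$ onto $\ker\nabla\Phi(y)$ is a complement at $y$. \BOX

So $\Phi$ has constant rank $r$ as soon as it has a complement of dimension $d-r$ and $\rank\nabla\Phi\le r$ almost everywhere nearby. Suppose that $\Phi$ is strictly differentiable almost everywhere, as semialgebraic mappings are. Then constant rank at $x^*$ means exactly that $\sr\Phi$ is constant near $x^*$, and this holds on an open dense set.

The next lemma is the heart of the paper. It is a continuation principle inside a level set.

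\begin{lemma}\label{cont}
Let $\Phi$ be Lipschitz continuous on $U$ with $\rank\nabla\Phi\le r$ almost everywhere, and let $\Psi:U\times U\to\R^{d-r}$ be a complement. Let $B$ be an open ball with $\bar B\subset U$, let $y\in B$, and let $\psi:\bar B\times[0,1]\to\R^{d-r}$ be continuous with $\psi(\cdot,0)=\Psi(\cdot,y)$. Assume that
\begin{equation}\label{bdry}
\psi(x,t)\ne0\quad\mbox{whenever } x\in\bd B,\ \Phi(x)=\Phi(y),\ t\in[0,1].
\end{equation}
Then some continuum in $\bar B\cap\Phi^{-1}(\Phi(y))$ contains $y$ and a zero of $\psi(\cdot,1)$.
\end{lemma}
{\bf Proof.} If $r=d$, take $\{y\}$. Let $r<d$. In Steps 1--3 we assume that $\Phi$ is differentiable at $y$ with $\rank\nabla\Phi(y)=r$. By Proposition \ref{basic} this holds for almost all $y$. Put $b:=\Phi(y)$. Let $P$ be the orthogonal projection onto the range of $\nabla\Phi(y)$, which we identify with $\R^r$, and define
$$F(x):=\big(P(\Phi(x)-b),\ \Psi(x,y)\big)\in\R^d .$$

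Step 1: The point $y$ is an isolated zero of $F$ of odd degree. For $s\in[0,\frac12]$ and small $v$, put $x':=y+(1-s)v$, $x'':=y-sv$ and
$$F_s(v):=\big(P(\Phi(x')-\Phi(x'')),\ \Psi(x',x'')\big).$$
A homotopy of this type appears in the usual proof of invariance of domain. If $F_s(v)=0$, then (\ref{compl}) gives
$$\|v\|\le\kappa\|(I-P)(\Phi(x')-\Phi(x''))\|.$$
The right side is $o(\|v\|)$ uniformly in $s$, because $(I-P)\nabla\Phi(y)=0$. So there is $\delta>0$ with $\bar\B_\delta(y)\subset B$ such that $F_s(v)\ne0$ for $0<\|v\|\le\delta$ and all $s$. Now $F_0(v)=F(y+v)$, and $F_{1/2}$ is odd. Hence $\deg(F,\B_{\delta'}(y),0)$ is odd for every $\delta'\in(0,\delta]$.

Step 2: We choose a domain that encloses the level set tightly. Let $T_\eps:=\{x\in\bar B:\|\Phi(x)-b\|\le\eps\}$. By (\ref{bdry}) and compactness, for all small $\eps>0$ we have $\kappa\eps\le\delta$ and $\psi\ne0$ on $(T_\eps\cap\bd B)\times[0,1]$. Fix such an $\eps$. A zero $x\in T_\eps$ of $F$ satisfies $\|x-y\|\le\kappa\eps\le\delta$, so $x=y$. Therefore there is $\eta\in(0,\eps)$ with
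\begin{equation}\label{eta}
\begin{array}{ll}
\|\psi(x,t)\|\ge\eta&\mbox{for }x\in T_\eps\cap\bd B,\ t\in[0,1],\\[2pt]
\|F(x)\|\ge\eta&\mbox{for }x\in T_\eps\mbox{ with }\|\Phi(x)-b\|\ge\eps/2 .
\end{array}
\end{equation}
Take a polynomial mapping $\tilde\psi$ with $\|\tilde\psi-\psi\|<\eta/2$ on $\bar B\times[0,1]$, and put
$$\tilde F_t(x):=\big(P(\Phi(x)-b),\ \tilde\psi(x,t)\big),\qquad \Theta(x,t):=\big(\tilde F_t(x),\ \|\Phi(x)-b\|^2\big).$$
The mapping $\Theta:\bar B\times[0,1]\to\R^{d+1}$ is Lipschitz continuous. Among its components, $r+1$ are smooth functions of $\Phi(x)$. Their gradients are linearly dependent almost everywhere, since $\rank\nabla\Phi\le r$. By Proposition \ref{tools}(ii), the image of $\Theta$ has measure zero. Hence there are $a\in\R^d$ and $\rho$ with
\begin{equation}\label{miss}
\|a\|<\eta/2,\qquad \eps/2<\rho<\eps,\qquad (a,\rho^2)\notin\Theta(\bar B\times[0,1]).
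\end{equation}
Let $O$ be the connected component of $y$ in the open set $\{x\in B:\|\Phi(x)-b\|<\rho\}$.

Step 3: We compute the degree on $O$. Let $x\in\bd O$. Either $\|\Phi(x)-b\|=\rho$, or $x\in T_\eps\cap\bd B$. In the first case $\tilde F_t(x)\ne a$ by (\ref{miss}). In the second case $\tilde F_t(x)\ne a$ because $\|\tilde\psi(x,t)\|>\eta/2$. In both cases (\ref{eta}) gives $\|\tilde F_0(x)-a-F(x)\|<\eta\le\|F(x)\|$. It follows that
$$\deg(\tilde F_1,O,a)=\deg(\tilde F_0,O,a)=\deg(F,O,0).$$
The last number is odd by Step 1, since $y$ is the only zero of $F$ in $\bar O$. Thus $\tilde F_1(x_\eps)=a$ for some $x_\eps\in O$, and then $\|\psi(x_\eps,1)\|<\eta<\eps$. The continuum $\bar O\subseteq T_\eps$ contains $y$ and $x_\eps$. Letting $\eps\downarrow0$ and using Proposition \ref{tools}(iii), we obtain the assertion.

Step 4: Let $y\in B$ be arbitrary. Choose $y^j\to y$ of the kind treated above, and put $\psi^j(x,t):=\psi(x,t)+\Psi(x,y^j)-\Psi(x,y)$. Then $\psi^j\to\psi$ uniformly. By compactness, (\ref{bdry}) holds for $y^j$ and $\psi^j$ when $j$ is large. A Hausdorff limit of the resulting continua has the required properties. \BOX

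\begin{thm}[Constant rank theorem]\label{rank}
Let $\Phi$ have constant rank $r$ at $x^*$. Let $\kappa$ be the constant of a complement of dimension $d-r$, and let $L$ be a Lipschitz constant of $\Phi$ near $x^*$. Then $x^*$ has a neighborhood $U_0$ such that the following hold.
\begin{itemize}
\item[\rm(i)] The error bound (\ref{ueb}) holds with this $\kappa$ for all $y,z\in U_0$.
\item[\rm(ii)] Any $y,z\in U_0$ with $\Phi(y)=\Phi(z)$ are joined within their level set by a continuum of diameter at most $2(\kappa L+2)\|y-z\|$.
\item[\rm(iii)] Let $\varphi$ be a Lipschitz function whose gradient lies in the row space of $\nabla\Phi$ almost everywhere near $x^*$. Then $\varphi=\theta\circ\Phi$ near $x^*$ for some Lipschitz function $\theta:\R^m\to\R$.
\item[\rm(iv)] Some compact subset $T$ of a smooth $r$-dimensional submanifold of $\R^d$ meets $\Phi^{-1}(\Phi(y))$ for every $y\in U_0$, and ${\cal H}^r(\Phi(U_0))<\infty$.
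\end{itemize}
Conversely, a Lipschitz mapping with $\sr\Phi(x^*)=r$ has constant rank at $x^*$ if ${\cal H}^r(\Phi(U_0))<\infty$ for some neighborhood $U_0$ of $x^*$.
\end{thm}
{\bf Proof.} Let $\Psi$ be the complement. Shrink $U$ so that the Lipschitz bound and the rank bound hold on it. Put $c:=\kappa L+2$. Choose a ball $U_0$ centered at $x^*$ such that $\bar\B_{c\|y-z\|}(y)\subset U$ for all $y,z\in U_0$.

(i) and (ii). Let $y,z\in U_0$ with $\tau:=\|y-z\|>0$. Take $B:=\B_{c\tau}(y)$, $z_t:=y+t(z-y)$ and $\psi(x,t):=\Psi(x,z_t)$. If $\Phi(x)=\Phi(y)$ and $\psi(x,t)=0$, then
$$\|x-y\|\le\kappa\|\Phi(y)-\Phi(z_t)\|+\tau\le(\kappa L+1)\tau<c\tau.$$
So (\ref{bdry}) holds. Lemma \ref{cont} gives a point $x$, joined to $y$ by a continuum in $\bar B\cap\Phi^{-1}(\Phi(y))$, with
\begin{equation}\label{slice}
\Phi(x)=\Phi(y),\qquad\Psi(x,z)=0 .
\end{equation}
By (\ref{compl}), $\|x-z\|\le\kappa\|\Phi(y)-\Phi(z)\|$, which is (i). If $\Phi(y)=\Phi(z)$, then $x=z$, which gives (ii).

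(iii) The Jacobian of $(\Phi,\varphi)$ has rank at most $r$ almost everywhere near $x^*$, and $\Psi$ is also a complement for $(\Phi,\varphi)$. Apply (\ref{slice}) to this mapping. For $y,z$ near $x^*$ we obtain $x$ near $x^*$ with $\Phi(x)=\Phi(y)$, $\varphi(x)=\varphi(y)$ and $\Psi(x,z)=0$. Now use (\ref{compl}) for $\Phi$ alone. If $L_\varphi$ is a Lipschitz constant of $\varphi$, then
$$|\varphi(y)-\varphi(z)|\le L_\varphi\|x-z\|\le L_\varphi\kappa\|\Phi(y)-\Phi(z)\|.$$
So $\theta(\Phi(y)):=\varphi(y)$ is well defined and Lipschitz continuous on the image of a neighborhood of $x^*$. It has a Lipschitz extension to $\R^m$.

(iv) Fix $B=\B_R(x^*)$ with $\bar B\subset U$, and let $Q:=\{x\in\bd B:\|\Phi(x)-\Phi(x^*)\|\le R/(2\kappa)\}$. By (\ref{compl}) and compactness, $\|\Psi(\cdot,x^*)\|\ge\eta$ on $Q$ for some $\eta>0$. By the theorems of Weierstrass and Sard, there is a polynomial mapping $\pi:\R^d\to\R^{d-r}$ which has $0$ as a regular value and satisfies $\|\pi-\Psi(\cdot,x^*)\|<\eta$ on $\bar B$. Shrink $U_0$ so that each $y\in U_0$ lies in $B$ and satisfies
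$$\Phi^{-1}(\Phi(y))\cap\bd B\subseteq Q,\qquad\|\Psi(\cdot,y)-\Psi(\cdot,x^*)\|<\eta\ \mbox{ on }\bar B.$$
Then $\psi(x,t):=(1-t)\Psi(x,y)+t\pi(x)$ satisfies (\ref{bdry}). So the level set of $y$ meets $T:=\bar B\cap\pi^{-1}(0)$. Hence ${\cal H}^r(\Phi(U_0))\le L^r{\cal H}^r(T)<\infty$.

For the converse, suppose that $\rank\nabla\Phi(y)>r$ at an interior point $y$ of $U_0$. Restrict $\Phi$ to a suitable $(r+1)$-dimensional affine subspace through $y$ and compose with a linear mapping onto $\R^{r+1}$. The result has an invertible derivative at $y$, and hence local degree $\pm1$. So a linear image of $\Phi(U_0)$ contains a ball of $\R^{r+1}$, and ${\cal H}^r(\Phi(U_0))=\infty$. \BOX

\begin{remark}\label{inv}\rm
Let $\alpha$ and $\beta$ be local bi-Lipschitz homeomorphisms of $\R^d$ and $\R^m$. Then $\Psi(\alpha(x),\alpha(z))$ is a complement for $\beta\circ\Phi\circ\alpha$. Finiteness of ${\cal H}^r$ on the image is preserved as well. So strict rank and constant rank are bi-Lipschitz invariants.

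If $r=m$, then Step 1 of Lemma \ref{cont} applies at $x^*$ with $P=I$ and needs no differentiability. Hence $\Phi(U_0)$ is a neighborhood of $\Phi(x^*)$, and (i) says that $\Phi$ is metrically regular. Together with Proposition \ref{gap} below, this recovers the local invertibility and openness statements of \cite{C76,Kummer,Pourciau}.
\end{remark}

\section{Sufficient conditions for constant rank}

We now construct complements from the generalized Jacobian. The transversal subspace is allowed to depend on the direction of $x-z$.

\begin{proposition}\label{gap}
Let $K$ be a compact convex set with property (\ref{mv}), for instance $K=\partial^c\Phi(x^*)$. Let $1\le r\le d$ and suppose that $\sigma_r(A)>\sigma_{r+1}(A)$ for all $A\in K$. Put $\sigma:=\min_{A\in K}\sigma_r(A)$. Then for every $\kappa>1/\sigma$ there is a complement of dimension $d-r$ at $x^*$ with constant $\kappa$.
\end{proposition}
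{\bf Proof.} By the gap, the invariant subspace of $A^TA$ belonging to its $d-r$ smallest eigenvalues depends continuously on $A\in K$. These subspaces form a vector bundle over the compact contractible set $K$, so the bundle is trivial. Hence there is a continuous $N:K\to\R^{(d-r)\times d}$ such that the rows of $N(A)$ span this subspace. If $N(A)v=0$, then $\|Av\|\ge\sigma\|v\|$.

Let $M:=\max_{A\in K}\|A\|_F$ and let $\eps>0$ be small. For a unit vector $v$, let $A(v)$ minimize the strongly convex function $\|Av\|^2+\eps\|A\|_F^2$ over $K$. The minimizer is unique. Therefore it is continuous in $v$, and $A(-v)=A(v)$. Put $\Psi(x,x):=0$ and
$$\Psi(x,z):=N(A(v))(x-z),\qquad v:=\frac{x-z}{\|x-z\|},\quad x\ne z.$$
This mapping is continuous and antisymmetric. If $\Psi(x,z)=0$ and $x\ne z$, then $\|A(v)v\|\ge\sigma$. By minimality, $\|Av\|^2\ge\sigma^2-\eps M^2$ for all $A\in K$. For $x,z$ near $x^*$, (\ref{mv}) now gives
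$$\|\Phi(x)-\Phi(z)\|\ge\big(\sqrt{\sigma^2-\eps M^2}-\eps\big)\|x-z\|.$$
The factor exceeds $1/\kappa$ when $\eps$ is small. \BOX

A complement for a subfamily $\Phi_S$ is also one for $\Phi$. So it suffices to check the gap for a subfamily.

\begin{thm}\label{clarke}
Let $\Phi$ be Lipschitz continuous near $x^*$, and let every matrix in $\partial^c\Phi(x^*)$ have rank $r$. Then the following are equivalent:
\begin{itemize}
\item[\rm(a)] $\rank\nabla\Phi(x)=r$ for almost all $x$ near $x^*$;
\item[\rm(b)] $\Phi$ has constant rank $r$ at $x^*$;
\item[\rm(c)] the error bound (\ref{ueb}) holds for some $\kappa$.
\end{itemize}
If they hold and $r\ge1$, then every $\kappa>\max\{1/\sigma_r(A):A\in\partial^c\Phi(x^*)\}$ is admissible in (\ref{ueb}).
\end{thm}
{\bf Proof.} There is a complement of dimension $d-r$, by Proposition \ref{gap} if $r\ge1$ and trivially if $r=0$. So (a) and (b) are equivalent by Proposition \ref{basic}. By Theorem \ref{rank}, they imply (c) with the stated constants.

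Assume (c). Let $A=\nabla\Phi(y)$ with $y$ near $x^*$, and let $v\perp\ker A$ be a unit vector. For small $t>0$ there is $x_t$ with $\Phi(x_t)=\Phi(y)$ and $\|x_t-y-tv\|\le\kappa t\|Av\|+o(t)$. A cluster point $u$ of $(x_t-y)/t$ lies in $\ker A$, so $1\le\|u-v\|\le\kappa\|Av\|$. Thus every nonzero singular value of $\nabla\Phi(y)$ is at least $1/\kappa$. On the other hand, $\sigma_{r+1}(\nabla\Phi(y))\to0$ as $y\to x^*$. Hence $\rank\nabla\Phi(y)\le r$ near $x^*$, and Proposition \ref{basic} gives (a). \BOX

The first example below shows that Theorem \ref{clarke} cannot be reduced to the case of a fixed minor. The second shows that its hypothesis cannot be weakened to rank at least $r$.

\begin{eg}\label{nominor}\rm
Let $u_1,u_2,u_3\in\R^2$ be unit vectors with sum zero. Let $K_0$ be the convex hull of the $2\times3$ matrices $A_i:=[\,u_i,\ I-u_iu_i^T\,]$. Suppose that $\lambda^T\sum p_iA_i=0$ for a convex combination and some $\lambda\ne0$. Then $\sum p_i(\|\lambda\|^2-\langle\lambda,u_i\rangle^2)=0$. So only one $p_i$ is positive, and $\lambda$ is parallel to that $u_i$. The first column gives $\langle\lambda,u_i\rangle=0$, a contradiction. Thus all matrices in $K_0$ have rank $2$.

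The kernel of $A\in K_0$ is spanned by the cross product $\nu(A)$ of its rows, and $\nu(A_i)=-(0,u_i)$. These three vectors sum to zero and $K_0$ is connected. So every linear functional on $\R^3$ vanishes on the kernel of some $A\in K_0$.

Every nonempty compact convex set of matrices is a generalized Jacobian \cite{BF}. Choose $\Phi_1,\Phi_2$ with $\partial^c\Phi_1(0)=K_0$ and $\partial^c\Phi_2(0)=K_0^T$. Then $\Phi(x,x'):=(\Phi_1(x),\Phi_2(x'))$ maps $\R^5$ to $\R^5$, and Theorem \ref{clarke}(a) holds with $r=4$. No hyperplane is transversal to all kernels. So no linear changes of variables produce a $4\times4$ minor that is nonsingular throughout $\partial^c\Phi(0)$.
\end{eg}

\begin{eg}\rm
Let $\Phi(x):=\big(\sgn(x_1)(|x_1|-|x_2|)_+,\ \sgn(x_2)(|x_2|-|x_1|)_+\big)$ on $\R^2$. Every Jacobian has rank one and trace one. So every matrix in $\partial^c\Phi(0)$ has rank at least one. For $s,t>0$ take $y=(t,0)$ and $z=(-s,s)$. The level set of $y$ is $\{x_1=t+|x_2|\}$, whose distance from $z$ is at least $s$. But $\|\Phi(z)-\Phi(y)\|=t$, so (\ref{ueb}) fails. The gap in Proposition \ref{gap} closes at $\frac12I\in\partial^c\Phi(0)$.
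\end{eg}

\section{RCRCQ and RCPLD for Lipschitz systems}

Let ${\cal F}$ be the solution set of (\ref{sys}), and let $g,h,G,H$ be Lipschitz continuous near $x^*\in{\cal F}$. Collect in $\Phi:\R^d\to\R^N$ those functions $g_i$, $h_i$, $-G_i$, $-H_i$ that vanish at $x^*$. Let $E$ index the components that act as equalities. These are all $h_i$, the $-G_i$ with $H_i(x^*)>0$, and the $-H_i$ with $G_i(x^*)>0$. Near $x^*$ the system reads $\Phi(x)\in D$. Here $D$ is the product of $\{0\}^E$, one factor $\R_-$ for each active $g_i$, and one factor $-\Omega$ for each biactive pair. Thus $D$ is a finite union of boxes whose sides are $\{0\}$ or $\R_-$.

The cone ${\cal N}_D(0)$ consists of the M-multipliers (see \cite[Proposition 2.1]{XY}). Their components in $E$ are free and those of $g$ are nonnegative. The two components of a biactive pair are both positive or have product zero.

\begin{defn}\label{cq}
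We say that RCRCQ holds at $x^*$ if $\Phi_S$ has constant rank at $x^*$ for every $S\supseteq E$. We say that RCPLD holds at $x^*$ if, with $K:=\partial^c\Phi(x^*)$, the following hold.
\begin{itemize}
\item[\rm(i)] The matrices $A_E$, $A\in K$, have a common rank $e$, and $\rank\nabla\Phi_E\le e$ almost everywhere near $x^*$.
\item[\rm(ii)] Let $A\in K$ and $\lambda\in{\cal N}_D(0)$ satisfy $A^T\lambda=0$ and $I:=\{i\notin E:\lambda_i\ne0\}\ne\emptyset$. Then there is $\eps>0$ such that $\rank A'_{E\cup I}<e+|I|$ for every $A'\in K\cup\{\nabla\Phi(x):x\in\B_\eps(x^*)\}$ with $\|A'-A\|<\eps$.
\end{itemize}
\end{defn}

Suppose that $h,G,H$ are smooth and the $g_i$ are subdifferentially regular. Then RCPLD above follows from \cite[Definition 1.1]{XY} without an abstract constraint, provided the sequences there may also take the value $x^*$. We claim no implication for nonregular $g_i$, and we do not treat arbitrary abstract sets.

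Under (i), the orthogonal projection $a_i(A)$ of the $i$th row of $A$ onto $\ker A_E$ is continuous on $K$. A {\em relation} of $A$ is a nonzero vector $(\lambda_i)_{i\notin E}$ with $\sum\lambda_ia_i(A)=0$. Equivalently, it extends to a solution of $A^T\lambda=0$. A {\em circuit} $(I,s)$ of $A$ consists of the support $I$ and the signs $s\in\{\pm1\}^I$ of a relation with minimal support. We call it {\em admissible} if these signs are those of an M-multiplier.

Every relation contains a circuit with the same signs on a subset of its support \cite{Rock}. Indeed, if there is a relation of smaller support, subtracting a suitable multiple of it removes a component without reversing any sign. Admissible signs remain admissible under this reduction.

\begin{lemma}\label{circ}
Let RCPLD hold at $x^*$, and let $(I,s)$ be an admissible circuit of some matrix in $K$. Then no $x$ close to $x^*$ satisfies $\Phi_E(x)=0$ and $s_i\Phi_i(x)>0$ for all $i\in I$.
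\end{lemma}
{\bf Proof.} Step 1: We show by induction on $|I|$ that $(I,s)$ is a circuit of every matrix in $K$. Let $K'\subseteq K$ be the nonempty set of matrices having this circuit. Near $A\in K'$, every proper subfamily of $\{a_i\}_{i\in I}$ stays independent, and the whole family stays dependent by (ii). The relation is then unique after one coefficient is fixed, and it varies continuously. So $K'$ is open in $K$.

A limit $A$ of matrices in $K'$ has a relation supported in $I$ with $s_i\lambda_i\ge0$. Hence it has an admissible circuit $(I',s_{I'})$ with $I'\subseteq I$. If $I'\ne I$, then by induction this is a circuit of all matrices in $K$, which contradicts the minimality of $I$ on $K'$. So $K'$ is closed. Since $K$ is connected, $K'=K$.

Step 2: Let $S:=E\cup I$. By Step 1, $\rank A_S=e+|I|-1$ on $K$. Cover $K$ by finitely many of the balls given by (ii). By upper semicontinuity, $\rank\nabla\Phi_S\le e+|I|-1$ almost everywhere near $x^*$. By Proposition \ref{gap} (or trivially, if this rank is zero), $\Phi_S$ has constant rank at $x^*$.

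Suppose that points $x^j\to x^*$ violate the assertion. Theorem \ref{rank} gives $y^j$ with $\Phi_S(y^j)=0$ and $\|x^j-y^j\|\le\kappa\|\Phi_S(x^j)\|$. By (\ref{mv}), $\Phi_S(x^j)=A^j_S(x^j-y^j)$ with $d(A^j,K)\to0$. Divide by $\|\Phi_S(x^j)\|$ and pass to a subsequence. We obtain $A\in K$ and a unit vector $u$ in the range of $A_S$ with $u_E=0$ and $s_iu_i\ge0$ for $i\in I$. By Step 1 there is $\lambda$ with $A_S^T\lambda=0$ and $s_i\lambda_i>0$ for $i\in I$. Then $0=\langle\lambda,u\rangle>0$, a contradiction. \BOX

\begin{thm}\label{eb}
Let RCRCQ or RCPLD hold at $x^*$. Then there is $\alpha>0$ such that, for all $x$ near $x^*$,
\begin{equation}\label{ebsys}
d_{\cal F}(x)\le\alpha\Big(\|g_+(x)\|+\|h(x)\|+\sum_{i=1}^pd_\Omega(G_i(x),H_i(x))\Big).
\end{equation}
If $x^*$ is a local minimizer of a Lipschitz function $f$ on ${\cal F}$, then it is M-stationary, that is, $0\in\partial f(x^*)+\partial\langle\lambda,\Phi\rangle(x^*)$ for some $\lambda\in{\cal N}_D(0)$.
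\end{thm}
{\bf Proof.} Put $\phi:=d_D\circ\Phi$, and let $L$ be a Lipschitz constant of $\Phi$. It suffices to prove $d_{\cal F}\le\alpha\phi$ near $x^*$. This gives (\ref{ebsys}). It also makes $x^*$ a local minimizer of $f+\mu\phi$ for large $\mu$, and Proposition \ref{fermat} then gives the multiplier.

Assume RCRCQ. Let $\kappa$ be a common constant in Theorem \ref{rank} for all $\Phi_S$ with $S\supseteq E$, and put $M:=2+L\kappa\sqrt N$. Let $x$ be near $x^*$ with $\delta:=\phi(x)>0$, and let $q\in D$ be nearest to $\Phi(x)$. One of the intervals $(M^l\delta,M^{l+1}\delta]$, $l=0,\dots,N$, contains none of the numbers $|\Phi_i(x)|$. For this $l$ put $S:=\{i:|\Phi_i(x)|\le M^l\delta\}$. Then $S\supseteq\{i:q_i=0\}\supseteq E$. So there is $y$ with $\Phi_S(y)=0$ and $\|y-x\|\le\kappa\sqrt NM^l\delta$. For $i\notin S$ we have $\Phi_i(x)\le\delta$, hence $\Phi_i(x)<-M^{l+1}\delta$ and $\Phi_i(y)<0$. Thus $\Phi(y)$ is nonpositive and vanishes wherever $q$ does. Therefore $y\in{\cal F}$ and $d_{\cal F}(x)\le\kappa\sqrt NM^N\phi(x)$.

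Assume RCPLD. We use a sign argument of quasinormality type, as in \cite{AMS}. By (i), Proposition \ref{gap} and Theorem \ref{rank}, the set $Z:=\Phi_E^{-1}(0)$ satisfies
\begin{equation}\label{Z}
d_Z(x)\le\kappa\|\Phi_E(x)\|\le\kappa\phi(x)\qquad\mbox{for $x$ near $x^*$}.
\end{equation}
Since $\phi$ is Lipschitz continuous, it is enough to prove the estimate on $Z$. Suppose that $x^j\in Z$, $x^j\to x^*$ and $d_{\cal F}(x^j)>j\phi(x^j)$. Let $z^j$ minimize $\phi+\frac2j\|\cdot-x^j\|$ over the intersection of $Z$ with a small fixed closed ball around $x^*$. Then $\|z^j-x^j\|<\frac12d_{\cal F}(x^j)$. So $z^j\to x^*$ and $\phi(z^j)>0$. Let $q^j\in D$ be nearest to $\Phi(z^j)$. By (\ref{Z}), $z^j$ is an unconstrained local minimizer of
$$\|\Phi(x)-q^j\|+(L+2)\kappa\|\Phi_E(x)\|+\tfrac2j\|x-x^j\|.$$
Proposition \ref{fermat} gives $A^j\in\partial^c\Phi(z^j)$ and bounded vectors $\mu^j$ supported in $E$ with
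$$\|(A^j)^T(\nu^j+\mu^j)\|\le\frac2j,\qquad\nu^j:=\frac{\Phi(z^j)-q^j}{\phi(z^j)}\in{\cal N}_D(q^j).$$
Here $\|\nu^j\|=1$ and $\nu^j_E=0$. The point $q^j$ is the projection of $\Phi(z^j)$ onto one of the boxes forming $D$. So $\nu_i^j\ne0$ implies $q^j_i=0$, and then $\Phi_i(z^j)$ has the sign of $\nu^j_i$.

Along a subsequence, $A^j\to A\in K$ and $\nu^j+\mu^j\to\lambda\in{\cal N}_D(0)$. The vector $(\lambda_i)_{i\notin E}$ has norm one and is a relation of $A$. It contains an admissible circuit $(I,s)$. For large $j$ we have $\Phi_E(z^j)=0$ and $s_i\Phi_i(z^j)>0$ for all $i\in I$. This contradicts Lemma \ref{circ}. \BOX

Theorem \ref{eb} assumes no smoothness, subdifferential regularity or strict complementarity. For smooth data it includes the error bound under MPEC-RCPLD, which was left open in \cite[Section 5.1]{XY2}.

\section{Applications to bilevel programs}

Consider the bilevel program
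$$({\rm BP})\qquad\min\ F(x,y)\quad{\rm s.t.}\quad x\in X,\ y\in S(x).$$
Here $S(x)$ is the solution set and $V(x)$ the value of $\min_y\{f(x,y):g(x,y)\le0\}$. We assume that $X\subseteq\R^d$ is closed and that $F$, $f$, $g$, $\nabla_yf$, $\nabla_yg$ are locally Lipschitz continuous. With $w=(y,u)$, define the augmented Lagrangian and its gradient by
\begin{align*}
{\cal L}(x,w)&:=f(x,y)+\tfrac12\|(u+g(x,y))_+\|^2-\tfrac12\|u\|^2,\\
R(x,w)&:=\nabla_w{\cal L}(x,w)=\big(\nabla_yf+\nabla_yg^T(u+g)_+,\ (u+g)_+-u\big).
\end{align*}
The zeros of $R(x,\cdot)$ are the lower level KKT pairs, and ${\cal L}=f$ at each of them. The combined program of Ye and Zhu \cite{YZ} is
$$({\rm CP})\qquad\min\ F(x,y)\quad{\rm s.t.}\quad x\in X,\ f(x,y)-V(x)\le0,\ R(x,w)=0 .$$
Put $\Sigma(x):=\{w:R(x,w)=0,\ y\in S(x)\}$. As in \cite[Theorem 5.2]{XY}, the rank condition below does not involve the value function. The condition there forces the feasible point to be isolated, whereas the one below allows a continuum of lower level solutions for each $x$.

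\begin{thm}\label{bl}
Let $w^*\in\Sigma(x^*)$, and let $\Phi(x,w):=(x,R(x,w))$ have constant rank at $(x^*,w^*)$. Then there are $\kappa>0$ and neighborhoods $U$ of $x^*$ and $W$ of $w^*$ such that the following hold.
\begin{itemize}
\item[\rm(i)] For each $x\in U$, all KKT pairs in $W$ have the same lower level objective value.
\item[\rm(ii)] If $x\in U$ and $\Sigma(x)\cap W\ne\emptyset$, then $d(w,\Sigma(x))\le\kappa\|R(x,w)\|$ for all $w\in W$.
\item[\rm(iii)] Let $(x^*,w^*)$ be a local solution of {\rm(CP)}, and let $d(w^*,\Sigma(x))\to0$ as $x\to x^*$ in $X$. Then for large $\mu$, $(x^*,w^*)$ is a local minimizer of $F+\mu\|R\|$ subject only to $x\in X$. Moreover there is $\xi$ with
$$0\in\partial F(x^*,y^*)\times\{0\}+\partial\langle\xi,R\rangle(x^*,w^*)+{\cal N}_X(x^*)\times\{0\}.$$
\end{itemize}
\end{thm}
{\bf Proof.} (i) Consider the Legendre function $\varphi:=\langle w,R\rangle-{\cal L}$, a device familiar for smooth gradient mappings \cite{HN}. It is locally Lipschitz continuous, and $\nabla_w\varphi=(\nabla_wR)^Tw$ almost everywhere. The row space of $\nabla\Phi$ is the product of $\R^d$ and the row space of $\nabla_wR$, so it contains $\nabla\varphi$. By Theorem \ref{rank}(iii), $\varphi=\theta\circ\Phi$ near $(x^*,w^*)$. At a KKT pair in this neighborhood, $f={\cal L}=-\varphi=-\theta(x,0)$.

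(ii) Let $w'\in\Sigma(x)\cap W$. Apply Theorem \ref{rank}(i) to the points $(x,w')$ and $(x,w)$. It gives $w''$ with $R(x,w'')=0$ and $\|w''-w\|\le\kappa\|R(x,w)\|$. If $U$ and $W$ are small, $(x,w'')$ lies in the neighborhood found in (i). So $y''$ is feasible and has the same value as $y'$. Hence $w''\in\Sigma(x)$.

(iii) Let $(x,w)$ be near $(x^*,w^*)$ with $x\in X$. Then (ii) applies and gives a feasible point $(x,w'')$ of (CP) near $(x^*,w^*)$. If $L_F$ is a Lipschitz constant of $F$, then
$$F(x,y)+L_F\kappa\|R(x,w)\|\ge F(x,y'')\ge F(x^*,y^*).$$
The multiplier rule follows from Proposition \ref{fermat}. \BOX

By Theorem \ref{clarke}, the rank condition holds if the $w$-blocks of all matrices in $\partial^cR(x^*,w^*)$ have a common rank $q$ and $\rank\nabla_wR\le q$ almost everywhere nearby.

\begin{eg}\rm
Let $\chi(t):=(t^2+t_+^2)/(1+t^2)$, and consider the lower level program
$$\min_y\ y_2\,\chi(y_1/y_2-x)+\tfrac12(y_3-x)^2\quad{\rm s.t.}\quad-y_3\le0,\ \ 1-y_2\le0,\ \ y_2-3\le0 ,$$
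whose data are needed only for $y_2>0$. The objective is nonconvex and not twice differentiable. The solution set is the segment $S(x)=\{(xt,t,x_+):1\le t\le3\}$. At $x^*=0$, $y^*=(0,2,0)$, $u^*=0$, strict complementarity fails.

Near this point $\nabla_wR$ is block diagonal. The block for $(y_1,y_2)$ is $y_2^{-1}\chi''aa^T$ with $a=(1,-y_1/y_2)$, so $\rank\nabla_wR\le5$. The $w$-blocks of $\partial^cR(x^*,w^*)$ consist of
$$\begin{bmatrix}c&0\\0&0\end{bmatrix},\qquad\begin{bmatrix}1+\gamma&-\gamma\\-\gamma&\gamma-1\end{bmatrix},\qquad\begin{bmatrix}-1&0\\0&-1\end{bmatrix},\qquad c\in[1,2],\ \gamma\in[0,1],$$
for the variables $(y_1,y_2)$, $(y_3,u_1)$ and $(u_2,u_3)$ respectively. The middle determinant is $-1$, so the rank is always $5$. Finally, $y=(2x,2,x_+)$ and $u=((-x)_+,0,0)$ define a point of $\Sigma(x)$ that tends to $w^*$ as $x\to0$. So Theorem \ref{bl} applies, and part (iii) holds for all $F$ and $X$ for which $(x^*,w^*)$ solves (CP) locally.
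\end{eg}

\end{document}
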